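# How far the partition bound for packing Steiner trees can be improved

Claude

*Autonomous unpublished manuscript*

In this paper, we study the partition lower bound for packing Steiner trees, with the partition chosen optimally, and compare it with the LP-relaxations. For nets of $t$ terminals, we construct square grids with uniform capacities that satisfy every partition inequality, although even the weakest relaxation needs the capacities multiplied by $t/(2-2^{2-t})-\varepsilon$. With nets of $O(\log^2 n)$ terminals, the factor can be of order $\log n$ on such grids with $n$ nodes. On series–parallel graphs, the worst factor is $t/2+O(\log t)$, and we determine its order as a function of both $t$ and $n$. Given the recently announced constant flow-cut gap for planar graphs, the same order holds for the class of planar graphs.

**Keywords:** Steiner tree, packing, partition inequality, LP-relaxation, flow-cut gap.

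## 1. Introduction

In this paper, we ask how much of the congestion in a global routing problem can be detected by partitioning the nodes. The setting is that of Chopra [5].

Let $G=(V,E)$ be a connected graph with $n$ nodes and positive integer capacities $c_e$. We are given *nets* $N_1,\dots,N_k\subseteq V$, not necessarily distinct, each with at least 2 and at most $t$ *terminals*. A *routing* selects a Steiner tree for every net. The *traffic* on an edge is the number of selected trees that contain it. The first stage of unconstrained global routing asks for the least excess $u^*\ge 0$ such that some routing has traffic at most $c_e+u^*$ on every edge $e$.

For a partition $\pi$ of $V$, let $E(\pi)$ be the set of edges joining different classes, and let $c(\pi)$ be their total capacity. Let $\gamma_\pi(N)$ be the number of classes that meet $N$, and set
$$g(\pi)=\sum_{i=1}^k\bigl(\gamma_\pi(N_i)-1\bigr). \tag{1.1}$$
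Every routing puts total traffic at least $g(\pi)$ on $E(\pi)$. This gives the *partition bound*
$$u^*\ge\lceil (g(\pi)-c(\pi))/|E(\pi)|\rceil. \tag{1.2}$$

Chopra [5] ranked the LP-relaxations of the problem and proposed a heuristic for choosing $\pi$. In his experiments, (1.2) beat the computed Lagrangian bound on 47 of 54 instances. He attributed the remaining gaps to the lower bound and suggested improving the partition heuristic. No such heuristic can do better than the best partition, so we define
$$p=\max_\pi\ g(\pi)/c(\pi), \tag{1.3}$$
where $\pi$ has at least two classes. If $p\le1$, then (1.2) gives nothing for any $\pi$. We compare $p$ with the least factor $\kappa$ by which the capacities must be multiplied to make an LP-relaxation feasible. We call $\kappa/p$ the *gap*.

Cut bounds for routing in grids go back at least to Karp et al. [9]. Klein et al. [11] studied cuts for multi-terminal demands in general graphs. Bryant and Tupper [2] related the ratio between cuts and fractional tree packings to $\ell_1$-embeddings of diversities. Their work, with the tree embeddings of Fakcharoenphol et al. [6], shows that the gap is always $O(\log n)$ (see [8, theorem 3.17]). Expanders attain this order (Leighton and Rao [14]).

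For two-terminal nets, planar graphs behave much better. On series–parallel graphs, the flow-cut gap is at most 2 (Chakrabarti et al. [3]), and this is best possible (Lee and Raghavendra [13]; see Chekuri et al. [4] for an elementary proof). On planar graphs it is $O(\sqrt{\log n})$ (Rao [17]), and a recent preprint [16] bounds it by a constant. We know of no earlier planar example in which the gap grows with $t$ or with $n$.

Our objective is to find the worst gap for multi-terminal nets on these graphs. On square grids with uniform capacities, we show that it can be at least $t/(2-2^{2-t})-\varepsilon$ for every $\varepsilon>0$. It can also be of order $\log n$, as on expanders, with nets of $O(\log^2n)$ terminals. On series–parallel graphs of unrestricted size, the worst gap is $t/2+O(\log t)$. On those with at most $n$ nodes, it has order
$$\Phi(t,n)=\min\Bigl\{\log n,\ \lambda\log\Bigl(1+\frac t\lambda\Bigr)\Bigr\},\qquad \lambda=\frac{\log n}{\log\log n}. \tag{1.4}$$
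The preprint [16] is needed only to extend the upper bound $O(\Phi)$ to all planar graphs.

In section 2, we collect the tools. Section 3 contains the examples on grids. In section 4, we give matching bounds for series–parallel and planar graphs. Section 5 lists what remains open.

We write $[a,b]$ for an edge and $\delta(X)$ for the set of edges with exactly one end in $X$. The ball $B(v,r)$ consists of the nodes at distance at most $r$ from $v$. The symbol $\log$ denotes the logarithm to base 2, and $n\ge16$ in (1.4).

## 2. Relaxations and certificates

In this section, we define the quantities to be compared and state the results that we borrow.

### 2.1. THE LP-RELAXATIONS

A set $X\subset V$ is a *Steiner cut* for net $i$ if both $X$ and $V-X$ meet $N_i$. Let $\kappa_1$ be the least $\kappa$ for which some $x\ge0$ satisfies
$$\sum_{e\in\delta(X)}x_{i,e}\ge1\quad\text{for every net $i$ and every Steiner cut $X$ for it}, \tag{2.1}$$
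$$\sum_{i=1}^k x_{i,e}\le\kappa c_e\quad\text{for every } e\in E. \tag{2.2}$$
This is the undirected relaxation of [5]. We also call the left side of (2.2) the traffic on $e$.

For the directed relaxation, each net has a root terminal, and $x_{i,e}$ is split between the two orientations of $e$. At least one unit must then leave every Steiner cut that contains the root. For the explicit relaxation, each $x_i$ must be a convex combination of incidence vectors of Steiner trees. Let $\kappa_2$ and $\kappa_3$ be the corresponding optima. As in [5, theorem 2.4.1], orienting trees away from the root and forgetting orientations give
$$\kappa_1\le\kappa_2\le\kappa_3 .$$
The other two relaxations in [5] are equivalent to the last two of these. We bound $\kappa_1/p$ from below and $\kappa_3/p$ from above, so our results hold for all of them.

If every capacity equals $c$, relaxation $j$ gives the bound $u^*\ge(\kappa_j-1)c$, while the best partition gives $u^*\ge\lceil(p-1)c\rceil$.

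For edge lengths $w$, let $d$ be the shortest path distance and $\mathrm{St}(N)$ the least length of a Steiner tree for $N$. Set $W=\sum_e c_ew_e$. By LP duality and continuity,
$$\kappa_3=\sup_{w>0}\ \frac1W\sum_{i=1}^k\mathrm{St}(N_i). \tag{2.3}$$

### 2.2. TWO COUNTING TOOLS

The first tool is weak duality for the undirected relaxation.

**PROPOSITION 2.2.1**

Let $w\ge0$ be nonzero. For each net $i$, let $\mathcal M_i$ be a family of Steiner cuts such that every edge $e$ lies in $\delta(X)$ for at most $w_e$ sets $X\in\mathcal M_i$. Then $\kappa_1\ge\sum_i|\mathcal M_i|/W$.

*Proof*

Summing (2.1) over $\mathcal M_i$ gives $\sum_e w_ex_{i,e}\ge|\mathcal M_i|$. Sum over $i$ and apply (2.2). □

For $q\ge t$, set $D=\binom{q-1}{t-1}$, so that $\binom qt=qD/t$. Let $\theta$ be the maximum, over two disjoint subsets of a $q$-set, of the fraction of its $t$-subsets that meet both. If $q=t$, then $D=\theta=1$. Sampling $t$ elements with and without replacement gives probabilities that differ by $O(t^2/q)$. Hence, for fixed $t$,
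$$\lim_{q\to\infty}\theta=\max_{0\le x\le1}\bigl(1-x^t-(1-x)^t\bigr)=1-2^{1-t}. \tag{2.4}$$

**PROPOSITION 2.2.2**

Let $\sigma$ and $\tau$ be classes of $\pi$, possibly equal. Let $Q$ be a set of $q$ nodes, $z$ of which lie outside $\sigma\cup\tau$. Then
$$\sum_{N\subseteq Q,\ |N|=t}\bigl(\gamma_\pi(N)-1\bigr)\le \frac{\theta qD}{t}\,\mathbf 1_{\sigma\ne\tau}+Dz .$$

*Proof*

We have $\gamma_\pi(N)-1\le|N-(\sigma\cup\tau)|$ unless $\sigma\neq\tau$ and $N$ meets both classes. In that case, the inequality holds with 1 added to the right side. This happens for at most $\theta qD/t$ sets $N$. Finally, each node of $Q$ lies in $D$ sets $N$. □

### 2.3. KNOWN RESULTS

The following facts are used only for upper bounds. Let $\alpha(G)\ge1$ be the two-terminal flow-cut gap of $G$. Thus, if demands $f_{uv}\ge0$ put at most $p$ times its capacity across every cut, then for all lengths $w$,
$$\sum_{\{u,v\}} f_{uv}\,d(u,v)\le\alpha(G)\,pW. \tag{2.5}$$

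**(F1)** $\alpha(G)\le2$ if $G$ is series–parallel [3]. According to [16], $\alpha(G)=O(1)$ if $G$ is planar.

**(F2)** Every instance has $\kappa_3=O(p\log n)$, even if only two-class partitions are used in (1.3). See [2] and [8, theorem 3.17].

**(F3)** Let $G$ be a connected planar graph with a rooted spanning tree, and let $S\subseteq V$. There are three tree paths from the root whose deletion leaves at most $|S|/2$ nodes of $S$ in each component. See Lipton and Tarjan [15] and Thorup [18].

**(F4)** There is a constant $\beta$ with the following property. For every planar graph with lengths $w>0$ and every $r>0$, there is a random partition whose classes have $d$-diameter at most $r/8$, and which separates the ends of each edge $e$ with probability at most $\beta w_e/r$. See Klein et al. [10] and also [17].

## 3. Grids with uniform capacities

In this section, we give two families of instances on square grids in which all edges have the same capacity.

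### 3.1. NETS OF FIXED SIZE

**THEOREM 3.1.1**

Let $t\ge2$.

(a) For every $\varepsilon>0$, there is an instance on a square grid with uniform capacities and nets of $t$ terminals such that
$$p\le1\quad\text{and}\quad\kappa_1\ge\frac{t}{2-2^{2-t}}-\varepsilon .$$

(b) For every integer $c\ge2$, there is an instance on a square grid with capacities $c$ and pairwise disjoint nets of $t$ terminals such that $p\le 1$, while every nonnegative solution of (2.1) has traffic greater than $((c-1)t-1)/2$ on some edge.

We describe the instance and then prove the theorem through two propositions. The instance imitates the recursive graphs of Lee and Raghavendra [13], which appear in section 4.2. Uniform capacities do not allow us to simulate contraction or deletion of edges. We therefore represent nodes by long flat rectangles, and we must account for partitions that cut through them.

Fix integers $q\ge t$ and $h\ge1$, and set
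$$A=4qh^3,\qquad L=5A^{h+1},\qquad \ell_j=4h^2A^j\quad(1\le j\le h).$$
The grid has $L$ rows and $L$ columns. An integer $r$ with $0<r<2^h$ has *level* $j$ if it is an odd multiple of $2^{j-1}$. The integers $0$ and $2^h$ have level $h+1$.

Starting from the bottom of the grid, form consecutive *bands* of rows $B_0,\dots,B_{2^h}$. If $r$ has level $j$, then $B_r$ has $2A^j+1$ rows. Let $R_r$ be its middle row. For $r$ of level $j\le h$, we make two definitions.

- The *core* of $r$ is the union of the bands $B_s$ with $|s-r|<2^{j-1}$.
- The *territory* of $r$ consists of the rows strictly between $R_{r-2^{j-1}}$ and $R_{r+2^{j-1}}$.

Since $A\ge8$, the number of rows in the core is
$$\sum_{i=1}^j2^{j-i}(2A^i+1)\le4A^j. \tag{3.1}$$
In particular, the bands take at most $2(2A^{h+1}+1)+4A^h\le L$ rows, so they fit in the grid. The numbers $r\pm2^{j-1}$ have level greater than $j$, and the following properties hold.

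(T1) Territories of the same level are disjoint.

(T2) The territory of $r$ contains at least $A^{j+1}$ rows on each side of $R_r$.

(T3) If $s\ne r$ and $R_s$ lies in the territory of $r$, then $s$ has smaller level than $r$.

For each $r$ of level $j\le h$, divide $R_r$ into *blocks* of $q\ell_j=A^{j+1}/h$ consecutive nodes. Divide each block into $q$ *cells* of $\ell_j$ consecutive nodes. A *group* consists of the $q$ nodes of a block that occupy the same position in their cells. The nets are all $t$-subsets of all groups. Each node of $R_r$ thus lies in $D$ nets.

**PROPOSITION 3.1.1**

Every partition satisfies $g(\pi)\le D(1+h\theta/t)\,|E(\pi)|$.

*Proof*

Let $m_H$ and $m_V$ be the numbers of horizontal and vertical edges in $E(\pi)$. The *region* of a block in $R_r$ consists of the nodes of the territory of $r$ that lie in the columns of the block. By (T1), regions of the same level are disjoint.

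Call a row of a region *clean* if it lies in a single class of $\pi$. Call a block *good* if its region has a clean row above the block and a clean row below it, and *bad* otherwise.

By (T2), the region of a bad block of level $j$ contains at least $A^{j+1}$ horizontal edges of $E(\pi)$. The nets of this block contribute to $g(\pi)$ at most the sum of their sizes, which is $Dq\ell_j=DA^{j+1}/h$. The bad blocks of one level thus contribute at most $Dm_H/h$. All bad blocks together contribute at most $Dm_H$.

For each good block, fix a clean row on either side, and let $\sigma$ and $\tau$ be their classes. Call a node of the block *stray* if it lies outside $\sigma\cup\tau$. Apply proposition 2.2.2 to the $\ell_j$ groups. A good block with $z$ stray nodes contributes at most
$$\frac{\theta D}{t}\,q\ell_j\,\mathbf 1_{\sigma\ne\tau}+Dz. \tag{3.2}$$
If $\sigma\ne\tau$, each of the $q\ell_j$ columns of the region contains a vertical edge of $E(\pi)$. The first terms of (3.2) therefore sum to at most $\theta Dm_V/t$ on each level.

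It remains to count the stray nodes. For a stray node $v$, take the longest vertical path through $v$ that stays in the class of $v$. This path lies strictly between the two clean rows, and hence in the territory of the row of $v$. Assign to $v$ the edge of $E(\pi)$ just above the path.

Suppose two stray nodes receive the same edge. Then they have the same path, so each lies in the territory of the other's row. This contradicts (T3). Thus, there are at most $m_V$ stray nodes *on all levels together*, and
$$g(\pi)\le Dm_H+h\theta Dm_V/t+Dm_V .$$
This is at most the stated bound. □

**PROPOSITION 3.1.2**

Every nonnegative solution of (2.1) has traffic greater than $D(h-1)/2$ on some edge.

*Proof*

We apply proposition 2.2.1 with unit capacities. Give length 1 to each vertical edge that joins two bands, and length 0 to all other edges. These lengths sum to $2^hL$.

Next, for each $r$ of level $j\le h$, add $2^j$ to every horizontal edge in the core of $r$ whose ends lie in the columns of different cells of $R_r$. There are $2^{h-j}$ such $r$. By (3.1), level $j$ adds at most
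$$2^{h-j}\cdot4A^j\cdot\frac L{\ell_j}\cdot2^j=\frac{2^hL}{h^2}.$$
Hence $W\le2^hL(1+1/h)$.

Consider a net in $R_r$, where $r$ has level $j$. For each of its terminals $v$ and each $0\le i<2^{j-1}$, let $X(v,i)$ consist of the nodes that lie in the columns of the cell of $v$ and in the bands $B_{r-i},\dots,B_{r+i}$. This rectangle contains exactly one terminal of the net, so it is a Steiner cut.

The vertical edges of $\delta(X(v,i))$ join two bands, and different pairs $(v,i)$ use different vertical edges. Each horizontal edge of $\delta(X(v,i))$ has length at least $2^j$. It is used by at most two terminals of the net, and at most $2^{j-1}$ times by each. The hypothesis of proposition 2.2.1 therefore holds.

The total number of cuts over all nets is
$$\sum_{j=1}^h2^{h-j}\cdot L\cdot D\cdot2^{j-1}=hD\,2^{h-1}L .$$
Some edge thus has traffic at least $Dh^2/(2(h+1))>D(h-1)/2$. □

*Proof of theorem 3.1.1*

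Choose $h$ so that $h\theta/t$ is an integer, and give every edge capacity $D(1+h\theta/t)$. The two propositions show that
$$p\le1\quad\text{and}\quad\kappa_1>\frac{h-1}{2(1+h\theta/t)} .$$
As $h\to\infty$, the last expression tends to $t/(2\theta)$. Part (a) now follows from (2.4). For part (b), take $q=t$ and $h=(c-1)t$. Then $D=\theta=1$, and the nets are the groups. □

*Remark 3.1.1*

The largest nets in the experiments of [5] have ten terminals. For $t=10$, part (b) gives $u^*\ge4c-5$ while no partition proves $u^*\ge1$. For $t=2$, part (a) shows that the factor 2 of [13] is already approached on uniform grids.

### 3.2. NETS WHOSE SIZE GROWS WITH THE GRID

For $c=2$, the grids in theorem 3.1.1(b) have $n=t^{\Theta(t)}$ nodes. The gap proved there is thus of order $\log n/\log\log n$. Larger nets give the order $\log n$, which is the maximum allowed by (F2). We use lattices of many spacings, an idea familiar from lower bounds for online Steiner trees (Imase and Waxman [7], Alon and Azar [1]).

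**THEOREM 3.2.1**

For every $h\ge2$, there is an instance on the square grid of side $h4^h$, with capacities 40 and pairwise disjoint nets of $h^2$ terminals, such that $p\le1$ and $\kappa_1\ge h/160$.

*Proof*

Let $L=h4^h$ and $V=\{0,\dots,L-1\}^2$. For $1\le j\le h$, a node has *level* $j$ if both of its coordinates are odd multiples of $2^{j-1}$. Divide the grid into square tiles of side $h4^j$. Two nodes of level $j$ belong to the same net if they lie in the same tile and are congruent modulo $4^j$ in both coordinates. Each tile contains $4^j$ nets of level $j$, each with $h^2$ terminals.

Give every edge length 1. Terminals of one net of level $j$ are at distance at least $4^j$ from each other. The balls of radius $0,\dots,4^j/2-1$ around them are therefore Steiner cuts with disjoint edge sets. There are $L^2/4^j$ nodes of level $j$, so we obtain $hL^2/2$ cuts in all. Since $W\le80L^2$, proposition 2.2.1 gives $\kappa_1\ge h/160$.

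We claim that every $X\subset V$ is a Steiner cut for at most $20|\delta(X)|$ nets. Summing over the classes of $\pi$ then gives $g(\pi)\le40|E(\pi)|$, as required.

The set $\delta(X)$ is a disjoint union of minimal cuts. By parity, two nodes separated by $X$ are separated by one of these. We may thus assume that both $X$ and $V-X$ are connected. Set $m=|\delta(X)|$. The edges of $\delta(X)$ form a cycle in the planar dual. Hence they can be listed so that consecutive edges lie on a common unit square.

First consider a level with $4^j\le m$. A separated net lies in a tile that contains an edge of $\delta(X)$. At most four tiles contain an edge from any given $h4^j$ consecutive edges of the list. So at most
$$4\Bigl(\frac m{h4^j}+1\Bigr)4^j=\frac{4m}h+4^{j+1}$$
nets of level $j$ are separated. These levels account for at most $10m$ nets.

Levels with $4^j>m$ exist only if $m<L$. In that case, some row and some column contain no edge of $\delta(X)$. All such rows and columns lie on the same side of the cut. The other side meets at most $m$ rows and $m$ columns. Being connected, it lies in an $m\times m$ box, and every separated net has a terminal in this box.

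If $2^j\le m<4^j$, the box has at most $(2m/2^j)^2$ nodes of level $j$. These numbers sum to at most $6m$. The nodes of all levels with $2^j>m$ have coordinates divisible by a common power of two greater than $m/2$. At most four of them lie in the box. Since the nets are disjoint, at most $16m+4\le20m$ nets are separated. □

## 4. Series–parallel and planar graphs

In this section, we show that the coefficient $1/2$ of $t$ is exact for series–parallel graphs, and we determine the joint dependence on $t$ and $n$.

### 4.1. A COMPARISON OF THE BOUNDS

For $j\in\{1,2,3\}$, let $\rho_j(t,n)$ be the supremum of $\kappa_j/p$ over series–parallel instances with at most $n$ nodes and nets of at most $t$ terminals. Set $\rho_j(t)=\sup_n\rho_j(t,n)$.

**THEOREM 4.1.1**

For $t\ge2$,
$$\frac t{2-2^{2-t}}\le\rho_1(t)\le\rho_2(t)\le\rho_3(t)\le\frac t2+O(\log t).$$
On every planar graph, $\kappa_3/p\le\alpha(G)\,(t/4+O(\log t))$.

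**THEOREM 4.1.2**

For $t\ge2$, $n\ge16$ and $j\in\{1,2,3\}$,
$$\rho_j(t,n)=\Theta(\Phi(t,n)).$$
On every planar graph with at most $n$ nodes, $\kappa_3/p=O(\alpha(G)\,\Phi(t,n))$. Hence, given the result of [16], the worst gap on planar graphs is also $\Theta(\Phi(t,n))$.

All implied constants are absolute. The proofs are divided into four propositions.

### 4.2. THE LOWER BOUNDS

We use the graphs of [13], with unit capacities. Let $q\ge2$, and let $G_0$ be a single edge. Obtain $G_m$ from $G_{m-1}$ by replacing each edge $[a,b]$ with $q$ paths $a,v,b$ through new nodes $v$. The graph $G_H$ is series–parallel. For $H\ge1$, it has $(2q)^H$ edges and at most that many nodes.

Call the edges of $G_{H-j}$ *links of level* $j$. The $q$ nodes that replace such a link are its *middle nodes*, and they also have level $j$. The two nodes of $G_0$ have level $H+1$. A link $f$ of level $j$ expands into a copy $G[f]$ of $G_j$. The ends of $f$ are at distance $2^j$, and they are the only nodes at which $G[f]$ meets the rest of $G_H$.

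Let $v$ be a middle node of a link $[a,b]$ of level $j$. The balls of radius $0,\dots,2^{j-1}-1$ around $v$ contain no other node of level $j$. Their cuts are disjoint and lie in the expansions of $[a,v]$ and $[v,b]$. So these cuts are also disjoint for different nodes $v$ of level $j$.

Suppose now that every net lies within one level, and that for $j=1,\dots,h$ every node of level $j$ lies in $\mu q^{j-1}$ nets. Proposition 2.2.1 with $w=1$ gives
$$\kappa_1\ge(2q)^{-H}\sum_{j=1}^hq(2q)^{H-j}\cdot \mu q^{j-1}\cdot2^{j-1}=\frac{h\mu}2. \tag{4.1}$$

Fix a partition $\pi$. Call a link *split* if its ends lie in different classes. Call a middle node *stray* if its class contains neither end of its link. Let $S_j$ and $Z_j$ be the numbers of split links and of stray nodes of level $j$.

If $v$ is a middle node of $[a,b]$, the number of split links among $[a,v]$ and $[v,b]$ is at least $\mathbf 1_{[a,b]\text{ split}}+\mathbf 1_{v\text{ stray}}$. Thus $S_{j-1}\ge qS_j+Z_j$. Since $S_0=c(\pi)$, we obtain
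$$q^jS_j\le c(\pi)\ \text{ for all } j,\qquad \sum_{j=1}^Hq^{j-1}Z_j\le c(\pi). \tag{4.2}$$
This telescoping is a form, for partitions, of the coarse differentiation argument of [13].

**PROPOSITION 4.2.1**

$\rho_1(t)\ge t/(2-2^{2-t})$.

*Proof*

Take $q\ge t$ and $h=H$. For every link of level $j\ge1$, use each $t$-subset of its middle nodes as a net $q^{j-1}$ times. Then (4.1) holds with $\mu=D$. Apply proposition 2.2.2 to each link, with $\sigma$ and $\tau$ the classes of its ends. By (4.2),
$$g(\pi)\le\sum_{j=1}^hq^{j-1}\Bigl(\frac{\theta qD}tS_j+DZ_j\Bigr)\le D\Bigl(\frac{h\theta}t+1\Bigr)c(\pi).$$
So $\kappa_1/p\ge h/(2+2h\theta/t)$. Let $h\to\infty$ and then $q\to\infty$, and use (2.4). □

**PROPOSITION 4.2.2**

$\rho_1(t,n)=\Omega(\Phi(t,n))$.

*Proof*

Let $1\le s\le H$ and $h=H-s+1$. For $1\le j\le h$ and each link $f$ of level $j+s-1$, use the set of all nodes of level $j$ in $G[f]$ as a net $q^{j-1}$ times. Each net has $q(2q)^{s-1}$ terminals, and (4.1) holds with $\mu=1$.

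Consider a class that meets such a net but contains neither end of $f$. A node of highest level in the intersection of this class with $G[f]$ is stray. It is interior to $G[f]$ and has level at least $j$. Hence, by (4.2),
$$g(\pi)\le\sum_{j=1}^hq^{j-1}\Bigl(S_{j+s-1}+\sum_{i\ge j}Z_i\Bigr)\le(hq^{-s}+2)\,c(\pi).$$
Here we used $\sum_{j\le i}q^{j-1}\le2q^{i-1}$. It follows that
$$\kappa_1/p\ge\min\{h,q^s\}/6. \tag{4.3}$$

It remains to choose the parameters. A single edge has gap 1, so we may assume that $n$ is large. In both cases below, we take $H=\lfloor\log n/\log(2q)\rfloor$, so that $G_H$ has at most $n$ nodes.

If $t\le8\lambda$, take $s=1$ and $q=t$. Then $h=\Omega(\lambda)$, so the right side of (4.3) is $\Omega(t)$. This suffices, since $\Phi\le2t$.

If $t>8\lambda$, take
$$s=\lfloor\min\{\log_8(t/\lambda),\ \log\log n\}\rfloor,\qquad b=\lambda s,\qquad q=\lceil b^{1/s}\rceil .$$
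Then $b=\Omega(\Phi)$, $b\le\log n$ and $2\le q\le2b^{1/s}$. The nets have at most $(2q)^s\le4^s\lambda s\le8^s\lambda\le t$ terminals. Further,
$$\log(2q)\le2+\frac{\log\log n}s\le\frac{3\log\log n}s .$$
Thus $h\ge b/3-s=\Omega(b)$. Since $q^s\ge b$, the right side of (4.3) is $\Omega(b)$. □

### 4.3. AN UPPER BOUND IN TERMS OF NET SIZE

From now on, $G$ is planar, $w>0$ is fixed and $\alpha=\alpha(G)$. Let $\Delta_i$ be the diameter of $N_i$. Put a unit demand on one farthest pair of each net. By (1.3) and (2.5),
$$\sum_i\Delta_i\le\alpha pW. \tag{4.4}$$
This already gives $\kappa_3/p\le\alpha(t-1)$. The next result gains a factor of four for large $t$.

**PROPOSITION 4.3.1**

Let $N$ be a set of $t\ge2$ nodes of diameter $\Delta$ in a planar graph. Then
$$\mathrm{St}(N)\le\frac1{t-1}\sum_{\{u,v\}\subseteq N}d(u,v)+24(1+\ln t)\Delta .$$

*Proof*

Keep only the nodes and edges that lie on shortest paths between terminals. This preserves the distances within $N$ and cannot decrease $\mathrm{St}(N)$. In the remaining graph, take a shortest path tree rooted at a terminal. Each of its root paths has length at most $2\Delta$.

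Let $C$ initially contain only the root. While some component of $G-C$ has two or more terminals, choose a component with the most terminals. Apply (F3) to its terminal set $S$, and add the three root paths to $C$. For $1\le s\le t-1$, let $C_s$ be the first value of $C$ for which every component has at most $s$ terminals. Then $C_1\supseteq\dots\supseteq C_{t-1}$.

Any two chosen sets $S$ are either disjoint, or the later one is a subset of the earlier one and has at most half its size. The chosen sets with $2^is<|S|\le2^{i+1}s$ are therefore disjoint, and there are at most $t/(2^is)$ of them. Summing over $i\ge0$, we see that $C_s$ is reached within $2t/s$ steps. So $C_s$ is spanned by a tree of length at most $12t\Delta/s$, and
$$\mathrm{St}(N)\le\frac{12t\Delta}s+\sum_{v\in N}d(v,C_s). \tag{4.5}$$

For distinct $u,v\in N$, let $s(u,v)$ be the largest $s$ such that no component of $G-C_s$ contains both. The value $s=1$ always qualifies. Every path from $u$ to $v$ meets $C_{s(u,v)}$, so
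$$d(u,v)\ge d(u,C_{s(u,v)})+d(v,C_{s(u,v)}).$$

Fix $v$ and $s$. A terminal $u\neq v$ with $s(u,v)<s$ shares a component of $G-C_s$ with $v$, so there are at most $s-1$ such terminals. Hence the $s$th smallest of the $t-1$ numbers $s(u,v)$ is at least $s$. Since $d(v,C_s)$ is nondecreasing in $s$,
$$\sum_{\{u,v\}\subseteq N}d(u,v)\ge\sum_{v\in N}\sum_{s=1}^{t-1}d(v,C_s)\ge(t-1)\,\mathrm{St}(N)-12t\Delta(1+\ln t),$$
where the last step uses (4.5). Divide by $t-1\ge t/2$. □

*Proof of theorem 4.1.1*

Let $t_i=|N_i|$. For each net $i$, put demand $4/t_i^2$ on every pair of its terminals. A cut separates at most $t_i^2/4$ of these pairs. The demand across a cut is therefore at most the number of nets it separates, and (2.5) applies. Also, $t_i^2/(4(t_i-1))\le(t+2)/4$. Proposition 4.3.1 and (4.4) now give
$$\sum_i\mathrm{St}(N_i)\le\alpha pW\Bigl(\frac{t+2}4+24(1+\ln t)\Bigr).$$
The upper bounds follow from (2.3) and (F1). The lower bound is proposition 4.2.1. □

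### 4.4. AN UPPER BOUND IN TERMS OF NET SIZE AND GRAPH SIZE

If a Steiner tree is much longer than the diameter of its net, balls around many terminals must grow quickly. This can happen at only a few scales around any node. Charging scales to the growth of balls is an idea of [6] and of Krauthgamer et al. [12].

**PROPOSITION 4.4.1**

For a planar graph and any real $b$ with $2\le b\le t$,
$$\frac{\kappa_3}p=O\Bigl(\alpha b+\frac{\log(2t/b)\,\log n}{\log b}\Bigr).$$

*Proof*

Throughout, $r$ ranges over the numbers $2^j$ with $j\in\mathbb Z$. For each net, choose maximal subsets $N_i(r)\subseteq N_i$ with pairwise distances at least $r$, in such a way that $N_i(2r)\subseteq N_i(r)$. For $r>\Delta_i$, this subset is a single node. Joining each node of $N_i(r)$ to a nearest node of $N_i(2r)$ gives
$$\mathrm{St}(N_i)\le\sum_{r\le\Delta_i}2r|N_i(r)|\le4b\Delta_i+\sum_{b\Delta_i/t<r\le\Delta_i}2r|N_i(r)|. \tag{4.6}$$

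Set $K=2t/b$. Call a node $v$ *$r$-light* if $b\,|B(v,r/4)|\le|B(v,Kr)|$.

Let $r$ occur in the last sum of (4.6). The balls of radius $r/4$ around the nodes of $N_i(r)$ are disjoint. Since $Kr>2\Delta_i$, they all lie in $B(v,Kr)$ for every $v\in N_i$. It follows that fewer than $b$ nodes of $N_i(r)$ fail to be $r$-light. Otherwise, the one among them whose ball of radius $r/4$ has fewest nodes would be $r$-light.

For each $r$, draw a partition from (F4). Merge all classes that contain no $r$-light node into one class, and call the result $\pi_r$. The $r$-light nodes of $N_i(r)$ lie in different classes of $\pi_r$. Thus $|N_i(r)|\le b+\gamma_{\pi_r}(N_i)$ in the last sum of (4.6). Summing over the nets and using $g(\pi_r)\le p\,c(\pi_r)$, we get
$$\sum_i\mathrm{St}(N_i)\le(8b+4)\sum_i\Delta_i+2p\sum_r r\,c(\pi_r). \tag{4.7}$$

An edge can belong to $E(\pi_r)$ only if one of its ends $x$ is within distance $r/8$ of an $r$-light node. In that case,
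$$b\,|B(x,r/8)|\le|B(x,2Kr)|. \tag{4.8}$$
This condition does not depend on the random choices.

Let $m=\lceil\log(16K)\rceil$. Fix $x$, and let $\log r$ run through one residue class modulo $m$. The intervals $[r/8,2Kr]$ then have disjoint interiors. Across each interval that satisfies (4.8), the ball around $x$ grows by a factor of at least $b$. Over all residue classes, (4.8) therefore holds for at most $m\log n/\log b$ values of $r$.

Each edge has two ends, so (F4) gives
$$\mathbb E\sum_r r\,c(\pi_r)\le2\beta W\,\frac{m\log n}{\log b}.$$
Take expectations in (4.7), and apply (4.4) and (2.3). □

*Proof of theorem 4.1.2*

The lower bound is proposition 4.2.2. If $t\le\lambda$, then $\Phi\ge t$, and theorem 4.1.1 gives $\kappa_3/p=O(\alpha t)$.

If $t>\lambda$, apply proposition 4.4.1 with $b=\lambda\ge2$. Since $\log\lambda=\Omega(\log\log n)$, this gives
$$\kappa_3/p=O\bigl(\alpha\lambda\log(1+t/\lambda)\bigr).$$
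Together with (F2), we have $\kappa_3/p=O(\alpha\Phi)$ in both cases. Now apply (F1). □

## 5. Conclusions and further research

We set out to measure the most that a partition heuristic could achieve. In the worst case, no choice of partition can replace an LP-relaxation, even on grids with uniform capacities and disjoint nets. The loss can grow linearly with the size of the nets, and on such grids it reaches the same order $\log n$ as on arbitrary graphs. Our grids are far larger than those tested in [5], so the results do not explain the gaps observed on those particular instances.

Two questions remain. The first is the exact value of $\rho_3(t)$. The lower bound $t/(2-2^{2-t})$ is exact for $t=2$ by [3], and we do not know whether it is exact for larger $t$.

The second concerns uniform grids with at most $n$ nodes. Section 3 gives a gap of order $\Phi(t,n)$ there when $t=O(\log n/\log\log n)$ and when $t=\Omega(\log^2n)$. Between these ranges, our matching examples are series–parallel, and the worst gap on uniform grids may be smaller.
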